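# Backfitting, Partial Residuals and the Geometry of the Design

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The backfitting and partial residual estimators of $\beta$ in the model $y_i=x_i'\beta+f(t_i)+\varepsilon_i$ are generally held to have the same asymptotic variance. We determine the designs for which this is true. We assume Nadaraya–Watson weights with a decreasing radial kernel of compact support, uncorrelated errors of equal variance, and $x_i=g(t_i)+\eta_i$ with $g$ continuous and non-vanishing. If the bandwidth tends to zero and the smoother has $o(n)$ degrees of freedom, the partial residual estimator attains the usual variance for every bounded design in $\mathbb R^d$. Backfitting attains it if and only if the smoother matrix is asymptotically symmetric. For a sample from a distribution $\mu$, this happens at most bandwidths, on a logarithmic scale, if and only if $\mu$ locally resembles Lebesgue measure on a subspace at most scales. Thus backfitting is efficient for densities on manifolds. With the quartic kernel it is inefficient at all small bandwidths for separated self-similar designs, and the loss can grow exponentially with $d$.

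*Keywords*: BACKFITTING; FRACTAL DESIGNS; KERNEL SMOOTHING; PARTIAL LINEAR MODELS; TANGENT MEASURES

## 1. INTRODUCTION

Two kernel methods are in common use for the partial linear model

$$y_i=x_i'\beta+f(t_i)+\varepsilon_i\qquad(1\le i\le n),\tag{1.1}$$

in which $x_i\in\mathbb R^p$, $t_i\in\mathbb R^d$ and $f$ is unknown. Let $\mathbf K$ be a smoother matrix, $\mathbf A=\mathbf I-\mathbf K$ and $\mathbf X=(x_1,\dots,x_n)'$. The backfitting estimator of Green *et al.* (1985) and the partial residual estimator of Speckman (1988) are

$$\hat\beta_{\rm GJS}=(\mathbf X'\mathbf A\mathbf X)^{-1}\mathbf X'\mathbf A\mathbf y,\qquad \hat\beta_p=(\mathbf X'\mathbf A'\mathbf A\mathbf X)^{-1}\mathbf X'\mathbf A'\mathbf A\mathbf y.\tag{1.2}$$

The second is closely related to the estimator of Robinson (1988).

Since Rice (1986), the choice between them has been regarded as a matter of bias. Speckman proved that their variances are equivalent when $\mathbf K$ is symmetric. For asymmetric $\mathbf K$ his expansion of $\operatorname{var}(\hat\beta_{\rm GJS})$ contains a further term, which he could only bound by $O(n^{-1})$. He suggested that $\operatorname{var}(\hat\beta_{\rm GJS})\le\operatorname{var}(\hat\beta_p)$ for scalar $\beta$, and left this open. Opsomer and Ruppert (1999) obtained equal asymptotic variances for smooth design densities, and Van Keilegom and Carroll (2007) extended the equivalence to general criterion functions. Hu *et al.* (2004) showed that it can fail for correlated responses.

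Here the errors are uncorrelated, and we ask *for which designs* the equivalence holds. Designs without a density do occur. Lovejoy *et al.* (1986) found fractal scaling in the world network of weather stations, and Schafgans and Zinde-Walsh (2026) developed pointwise theory for kernel regression with fractal regressors. Kernel regression is consistent for every design distribution (Devroye and Wagner, 1980; Spiegelman and Sacks, 1980), so the design might be expected to play no part. However, the weights of $\hat\beta_{\rm GJS}$ are obtained by applying the *transpose* of $\mathbf K$ to $\mathbf X$. We find that the transpose is a consistent smoother at most bandwidths only if the design is locally flat at most scales.

The nearest geometric results are those of Marstrand (1964), Preiss (1987) and Kirchheim and Preiss (2002), on measures for which the mass of a ball is exactly or asymptotically independent of its centre. Chousionis *et al.* (2016) gave a related characterization of uniform rectifiability. Our hypothesis concerns only the column sums of a smoother, and no density, dimension or doubling condition is imposed. The proof uses the method of averaging magnifications over scales, due to Mörters and Preiss (1998) and Hochman (2010), among others.

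Section 2 shows that a kernel smoother has column sums near unity only if it is nearly symmetric. Section 3 gives the two variances for an arbitrary design. Section 4 contains the geometric characterization and its consequences, and Section 5 gives two examples. Proofs are in Appendix A. Local polynomial and nearest neighbour smoothers, and data-driven bandwidths, are not treated.

## 2. KERNEL SMOOTHING FOR AN ARBITRARY DESIGN

Throughout, $w(u)=\omega(|u|)$, where $\omega$ is continuous and non-increasing, positive on $[0,1)$ and zero on $[1,\infty)$, with $\omega(0)=1$. We also require $w$ to be twice continuously differentiable near the origin. The Epanechnikov, quartic and tricube kernels qualify. The letter $C$ denotes constants depending only on $d$ and $w$, and $B(x,r)$ is a closed ball.

For a probability measure $\mu$ on $\mathbb R^d$, a bandwidth $b$ and points $s,t$ of the support, put

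$$D_b(t)=\int w\Big(\frac{t-s}{b}\Big)d\mu(s),\qquad K_b(t,s)=\frac{w((t-s)/b)}{D_b(t)},\qquad c_b(s)=\int K_b(t,s)\,d\mu(t).\tag{2.1}$$

We measure the departure of the smoother from double stochasticity and from symmetry by

$$\Delta(b)=\int(c_b-1)^2d\mu,\qquad S(b)=\iint|K_b(t,s)-K_b(s,t)|\,d\mu(t)\,d\mu(s).$$

The measure is shown as an extra argument when necessary.

If $\mu$ is the empirical measure of the design, then $K_{ij}=n^{-1}K_b(t_i,t_j)$ is the Nadaraya–Watson matrix, which we use in equation (1.2). In that case $c_b(t_j)$ is the column sum $c_j=\sum_iK_{ij}$, and $S=n^{-1}\sum_{i,j}|K_{ij}-K_{ji}|$. The $c_j$ are analogous to the match counts of Abadie and Imbens (2006). For ball averages, $c_b$ is the conjugate function of Aldaz (2019).

We need the covering bound familiar from Devroye and Wagner (1980). On a set $E$ of diameter at most $b/2$ we have $D_b\ge\omega(\tfrac12)\mu(E)$, so $\int_E d\mu/D_b\le1/\omega(\tfrac12)$. Partitioning a ball into such sets and using Fubini's theorem gives, for $R\ge1$,

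$$\int_{B(x,Rb)}\frac{d\mu}{D_b}\le CR^d,\qquad \int\frac{\mu(B(t,Rb))}{D_b(t)}\,d\mu(t)\le CR^d,\qquad c_b\le C_0,\tag{2.2}$$

where $C_0\ge1$ depends only on $d$ and $w$. In the same way, $N(b)=\int d\mu/D_b$ is $O(b^{-\alpha})$ if the support can be covered by $O(b^{-\alpha})$ balls of radius $b$.

*Theorem 1.* For every $\mu$ and $b$,

$$\Delta\le C_0S,\qquad S^2\le C\Delta^{1/2}\log(e+1/\Delta),$$

the last expression being read as zero when $\Delta=0$.

*Remark.* A general stochastic matrix can have unit column sums and be far from symmetric. Theorem 1 excludes this for kernel smoothers, uniformly in the design, the sample size and the bandwidth.

## 3. ASYMPTOTIC VARIANCE

The linear covariates are related to $t$ by the regression model of Rice (1986) and Speckman (1988).

*Assumptions.*

(a) The $t_i$ lie in a fixed compact set $T\subset\mathbb R^d$. They may be random and may depend on $n$.

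(b) $x_i=g(t_i)+\eta_i$, where $g:T\to\mathbb R^p$ is continuous. The $\eta_i$ are independent and identically distributed, independent of the design, with mean zero and positive definite covariance matrix $\mathbf V$.

(c) Given $\mathbf X$ and the design, the $\varepsilon_i$ are uncorrelated with mean zero and variance $\sigma^2$.

(d) The bandwidth is non-random, $b\to0$, and $n^{-1}\operatorname{tr}\mathbf K\to0$ in probability.

Biases and variances are conditional on $\mathbf X$ and the design. We call an estimator *efficient* if $n$ times its variance tends in probability to $\sigma^2\mathbf V^{-1}$. When the $t_i$ are a sample from $\mu$, a bandwidth sequence is *admissible* if $b\to0$ and $N(b)=o(n)$.

*Theorem 2.* Under assumptions (a)–(d),

$$n\operatorname{var}(\hat\beta_p)=\sigma^2\mathbf V^{-1}+o_p(1),\tag{3.1a}$$

$$n\operatorname{var}(\hat\beta_{\rm GJS})=\sigma^2\mathbf V^{-1}+\sigma^2\mathbf V^{-1}\Omega_n\mathbf V^{-1}+o_p(1),\tag{3.1b}$$

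where $\Omega_n=n^{-1}\sum_j(c_j-1)^2g(t_j)g(t_j)'$. If $f$ is Lipschitz, both biases are $O_p(b)$. If the $t_i$ are a sample from $\mu$ and the bandwidths are admissible, then assumption (d) holds and $\Omega_n$ may be replaced by

$$\Omega(b)=\int(c_b-1)^2gg'\,d\mu.$$

If $g$ has no zeros on $T$, the ratio of $\operatorname{tr}\Omega_n$ to the empirical value of $\Delta$ is bounded above and below. Theorem 1 then gives a converse to Speckman's result for symmetric smoothers.

*Corollary.* Under assumptions (a)–(d), suppose that $g$ has no zeros on $T$. Then $\hat\beta_{\rm GJS}$ is efficient if and only if $n^{-1}\sum_{i,j}|K_{ij}-K_{ji}|\to0$ in probability.

*Remarks.* Since $\Omega_n$ is non-negative definite, the inequality suggested by Speckman can hold to first order only as an equality. We do not assume his uniform bias and variance expansions for the smoother, and the designs below for which the inequality is strictly reversed need not satisfy them.

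In analysis of covariance $g$ is the probability of treatment, so $g\ne0$ is the ordinary case. Centring $\mathbf X$ in a random design merely replaces $g$ by $g-\int g\,d\mu$.

If $N(b)=O(b^{-\alpha})$ with $\alpha<2$, there are admissible bandwidths with $nb^2\to0$. For Lipschitz $f$ both biases are then negligible, and equations (3.1) compare mean-squared errors.

## 4. FLAT DESIGNS

For a Radon measure $\nu$, define $D_r^\nu$ as in equation (2.1). Where $D^\nu_r(x)>0$, the magnification of $\nu$ about $x$ at scale $r$ is

$$\nu_{x,r}(E)=\nu(x+rE)/D_r^\nu(x).$$

It belongs to the set $\mathcal M$ of Radon measures with $\int w\,d\nu=1$. Give $\mathcal M$ the vague topology, in which it is a Polish space, and fix a bounded metric for this topology.

A member of $\mathcal M$ is *flat* if it is a multiple of Lebesgue measure on a linear subspace, of any dimension from $0$ to $d$. The flat measures form a compact set $\mathcal F$. Put

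$$\Phi(b)=\int\operatorname{dist}(\mu_{t,b},\mathcal F)\,d\mu(t).$$

Thus $\Phi(b)$ is small when a window of radius about $b$, centred at a typical design point, shows a nearly uniform distribution on a plane. Whether $\Phi$ tends to zero does not depend on the metric or the kernel. Indeed $\mathcal F$ is compact, and a change of kernel is a renormalization that is continuous near $\mathcal F$.

Averages over bandwidths are taken on a logarithmic scale:

$$\langle h\rangle_{a,b}=\frac1{\log(b/a)}\int_a^bh(r)\,\frac{dr}{r}.$$

*Theorem 3.* Let $\mu_n$ be arbitrary probability measures on $\mathbb R^d$.

(i) If $\Phi(\mu_n,b_n)\to0$, then $\Delta(\mu_n,b_n)\to0$.

(ii) If $b_n/a_n\to\infty$, then $\langle\Delta(\mu_n,\cdot)\rangle_{a_n,b_n}\to0$ if and only if $\langle\Phi(\mu_n,\cdot)\rangle_{a_n,b_n}\to0$.

*Remarks.* Because the $\mu_n$ are arbitrary, the result is uniform. For each $\epsilon>0$ there are $L$ and $\delta>0$ such that $b/a\ge L$ and $\langle\Delta\rangle_{a,b}\le\delta$ imply $\langle\Phi\rangle_{a,b}\le\epsilon$ for every design, finite or not. The averaging cannot be dropped: two equal atoms at distance $b/2$ give a symmetric smoother but are not flat.

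Call a Borel set $\mathcal B\subset(0,1]$ *large* if $\langle1_{\mathcal B}\rangle_{a,1}\to1$ as $a\to0$. We say that $\mu$ is *flat at most scales* if $\Phi(b)\to0$ as $b\to0$ within some large set. An estimator is *efficient at most bandwidths* if it is efficient along every admissible sequence in some large set.

*Theorem 4.* Under assumptions (a)–(c), let the $t_i$ be a sample from $\mu$, and let $g\ne0$ $\mu$-almost everywhere. Then $\hat\beta_{\rm GJS}$ is efficient at most bandwidths if and only if $\mu$ is flat at most scales. Moreover, the following statements hold.

(i) Suppose that $\mu$ is a countable mixture of measures, each having a density on an embedded $C^1$ submanifold of some dimension between $0$ and $d$. Then $\hat\beta_{\rm GJS}$ is efficient along every admissible sequence.

(ii) Suppose that $\mu$ has information dimension $d$, i.e. $\int\log\mu(B(t,b))\,d\mu(t)/\log b\to d$. Then $\hat\beta_{\rm GJS}$ is efficient at most bandwidths.

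(iii) Suppose that $\alpha$ is not an integer and that, for $t$ in a set of positive $\mu$-measure,

$$0<\liminf_{r\to0}r^{-\alpha}\mu(B(t,r))\le\limsup_{r\to0}r^{-\alpha}\mu(B(t,r))<\infty.$$

Then there are $L>1$ and $\delta>0$ such that $\langle\operatorname{tr}\Omega\rangle_{b/L,b}\ge\delta$ for all small $b$.

*Remarks.* By part (i), the extra term in Speckman's expansion is $o_p(n^{-1})$ for a sample from any density, however rough. Part (ii) does not require absolute continuity. Part (iii) is a conclusion of Marstrand's type: variance is lost on a fixed proportion of every sufficiently long range of small bandwidths. By equation (3.1a), $\hat\beta_p$ is efficient along every admissible sequence in all these cases.

For self-similar designs no choice of bandwidth avoids the loss, even when the dimension is an integer. Let $\phi_1,\dots,\phi_J$, $J\ge2$, be similarities with ratios $r_j<1$. Let $\mu=\sum_j\pi_j\,\mu\circ\phi_j^{-1}$ with all $\pi_j>0$, and let $T$ be the support of $\mu$. We call $\mu$ *separated* if the least distance $\gamma$ between the sets $\phi_j(T)$ is positive.

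*Theorem 5.* Let $\mu$ be a separated self-similar measure. Suppose that $w$ is continuously differentiable and that $\omega'<0$ on $(0,1)$, as for the quartic kernel. Then

$$\Delta(b)=\sum_j\pi_j\Delta(b/r_j)\quad(b\le\gamma),\qquad \inf_{0<b\le1}\Delta(b)>0.\tag{4.1}$$

Under the assumptions of Theorem 4, $\liminf_{b\to0}\operatorname{tr}\Omega(b)>0$, so $\hat\beta_{\rm GJS}$ is efficient along no admissible sequence.

## 5. EXAMPLES

Both examples use the quartic kernel $\omega(\rho)=(1-\rho^2)_+^2$. We write $a=\omega(\tfrac34)=49/256$.

*Example 1.* Take sites $j/m$ $(1\le j\le m)$, with $q$ observations at each odd site and $2q$ at each even site. Let $m,q\to\infty$ and $b=4/(3m)$. Then $\operatorname{tr}\mathbf K\le m=o(n)$, and the design converges weakly to the uniform distribution on $[0,1]$.

Only adjacent sites share a window. Away from the ends, the column sums are $1-2\theta$ at odd sites and $1+\theta$ at even sites, where

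$$\theta=\frac{a(1-2a)}{(1+a)(1+4a)}\ne0.$$

Hence $\Omega_n\to2\theta^2\int_0^1gg'\,dt$. The loss is small, but it shows that a limiting design density does not ensure efficiency.

*Example 2.* Let $d$ be large and $M=\lfloor e^{d/324}\rfloor$. By Hoeffding's inequality, two independent random sign vectors scaled to unit length have inner product above $1/9$ with probability at most $e^{-d/162}$. So there are unit vectors $v_1,\dots,v_M$ whose inner products are all at most $1/9$.

Put $z_0=0$ and $z_l=\frac34v_l$, so that $z_1,\dots,z_M$ are at mutual distances of at least one. For the uniform distribution on $z_0,\dots,z_M$ we have $c_1(z_0)\ge Ma/(1+a)$, and therefore

$$\Delta(1)\ge\frac{\{Ma/(1+a)-1\}^2}{M+1}.$$

Now let $\mu$ be self-similar with maps $t\mapsto z_l+rt$ and equal weights. For small $r$, continuity shows that $\Delta(\mu,1)$ is at least half this bound. At bandwidth $r^j$ the images of $T$ under $j$-fold compositions of the maps are smoothed separately, and each is a copy of $\mu$ at bandwidth one. Hence $\Omega(r^j)\to\Delta(\mu,1)\int gg'\,d\mu$. For scalar $\beta$ and admissible bandwidths of this form,

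$$\frac{\operatorname{var}(\hat\beta_{\rm GJS})}{\operatorname{var}(\hat\beta_p)}\to1+\Delta(\mu,1)\,\frac{\int g^2d\mu}{V}$$

in probability, and $\Delta(\mu,1)$ is exponentially large in $d$. The dimension of the design is $\log(M+1)/\log(1/r)$, which can be made as small as we please. The loss therefore persists at bandwidths for which both biases are negligible when $f$ is Lipschitz.

## APPENDIX A: PROOFS OF THEOREMS

*Proof of Theorem 1.* Rescale so that $b=1$, and drop the subscript. Since $c(s)-1=\int\{K(t,s)-K(s,t)\}\,d\mu(t)$ and $|c-1|\le C_0$, the first inequality follows.

For the second, put $u(t,s)=\{1-D(t)/D(s)\}_+$, so that $\{K(t,s)-K(s,t)\}_+=Ku$. Let $P$ be the probability measure $K(t,s)\,d\mu(t)\,d\mu(s)$, whose first marginal is $\mu$. Then $S=2\int u\,dP$. For bounded $\psi$, antisymmetrizing gives

$$\int\psi(c-1)\,d\mu=\int u(t,s)\{\psi(s)-\psi(t)\}\,dP.\tag{A.1}$$

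Fix $R\ge1$ and $L\ge0$, and partition $\mathbb R^d$ by a uniformly shifted grid of cubes of side $R$. For a cube $\Gamma$, let $M_\Gamma$ be the total mass of $\Gamma$ and its neighbours. Then $D\le M_\Gamma$ on $\Gamma$ and $\sum_\Gamma M_\Gamma\le3^d$. For $t\in\Gamma$ define

$$\psi(t)=\max\{\log(D(t)/M_\Gamma),-L\}\in[-L,0].$$

Call $t\in\Gamma$ bad if $D(t)<e^{-L}M_\Gamma$. By inequality (2.2),

$$\mu(\text{bad})\le e^{-L}\sum_\Gamma M_\Gamma\int_\Gamma\frac{d\mu}{D}\le CR^de^{-L}.$$

Suppose that $u(t,s)>0$. If $s$ and $t$ lie in the same cube, then $\psi(s)\ge\psi(t)$. If in addition $t$ is not bad, then $\psi(s)-\psi(t)=\log\{D(s)/D(t)\}\ge u$. In all cases, therefore,

$$\psi(s)-\psi(t)\ge u-1\{t\text{ bad}\}-(L+1)\,1\{s,t\text{ in different cubes}\}.$$

Two points within unit distance are separated by the grid with probability at most $d^{1/2}/R$. The left-hand side of equation (A.1) is at most $L\Delta^{1/2}$. Averaging over the shift yields

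$$\frac{S^2}{4}\le\int u^2dP\le L\Delta^{1/2}+CR^de^{-L}+\frac{(L+1)d^{1/2}}{R}.$$

Take $L=(d+1)\log R$ and $R=(e+1/\Delta)^{1/2}$, or let $R\to\infty$ if $\Delta=0$. ∎

*Proof of Theorem 2.* Write $\mathbf X=\mathbf g+\boldsymbol\eta$, and measure $n\times p$ matrices in the Frobenius norm. The row sums of $\mathbf K$ are one and its column sums are at most $C_0$, so its operator norm is at most $C_0^{1/2}$. Since $K_{ij}\le K_{ii}$, we have $\operatorname{tr}(\mathbf K'\mathbf K)\le\operatorname{tr}\mathbf K$. Taking second moments given the design shows that $\mathbf K\boldsymbol\eta$ and $\mathbf K'\boldsymbol\eta$ are $o_p(n^{1/2})$.

By uniform continuity of $g$, the rows of $\mathbf A\mathbf g$ are uniformly $o(1)$. Likewise the $j$th row of $\mathbf K'\mathbf g$ is $c_jg(t_j)'+o(1)$, uniformly in $j$. Let $\mathbf H$ have rows $(1-c_j)g(t_j)'$. Then, up to terms that are $o_p(n^{1/2})$,

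$$\mathbf A\mathbf X=\boldsymbol\eta,\qquad \mathbf A'\mathbf A\mathbf X=\boldsymbol\eta,\qquad \mathbf A'\mathbf X=\boldsymbol\eta+\mathbf H.$$

The matrices $\mathbf g$ and $\mathbf H$ have bounded entries that depend only on the design, so $\mathbf g'\boldsymbol\eta$ and $\mathbf H'\boldsymbol\eta$ are $O_p(n^{1/2})$. Hence $n^{-1}\mathbf X'\mathbf A\mathbf X$, $n^{-1}\mathbf X'\mathbf A'\mathbf A\mathbf X$ and $n^{-1}\mathbf X'(\mathbf A'\mathbf A)^2\mathbf X$ tend to $\mathbf V$, while

$$n^{-1}\mathbf X'\mathbf A\mathbf A'\mathbf X=\mathbf V+\Omega_n+o_p(1).$$

Equations (3.1) now follow from equation (1.2). If $f$ is Lipschitz, the entries of $\mathbf A\mathbf f$ are $O(b)$, and the Cauchy–Schwarz inequality gives the bias bounds.

For a random design, let $\hat D$ be the empirical version of $D=D_b$. Put $w_{ij}=w((t_i-t_j)/b)$ and $e_n=N(b)/n+\{N(b)/n\}^{1/2}$. Given $t_i$, the variable $\hat D(t_i)$ has bias at most $1/n$ and variance at most $D(t_i)/n$. Thus $E|\hat D(t_i)/D(t_i)-1|\le e_n$. Also

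$$\Big|K_{ij}-\frac{w_{ij}}{nD(t_i)}\Big|=K_{ij}\Big|\frac{\hat D(t_i)}{D(t_i)}-1\Big|.$$

Taking $j=i$ gives $E(n^{-1}\operatorname{tr}\mathbf K)\le2e_n$. Summing over $i$ and $j$ gives $E|c_j-\tilde c_j|\le e_n$, where $\tilde c_j=n^{-1}\sum_iw_{ij}/D(t_i)$.

Given $t_j$, the terms of $\tilde c_j$ with $i\ne j$ are independent with mean $c_b(t_j)$. Their second moment, averaged over $t_j$, is at most $N(b)$. Therefore $E|\tilde c_j-c_b(t_j)|\le2e_n$. Since $c_j$, $c_b$ and $g$ are bounded, Chebyshev's inequality gives $\Omega_n-\Omega(b)\to0$ in probability. ∎

Two lemmas are needed for Theorem 3. Let $\mathcal M_0$ consist of the $\nu\in\mathcal M$ whose support contains the origin, and put $Z_r\nu=\nu_{0,r}$. Call $\nu\in\mathcal M_0$ *recurrent* if $Z_{r_j}\nu\to\nu$ for some $r_j\to0$. Call a set *invariant* if every $Z_r$ preserves it. The recurrent measures form an invariant Borel set.

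The maps $(\nu,x,r)\mapsto D^\nu_r(x)$ and $(\nu,x,r)\mapsto\nu_{x,r}$ are continuous, the latter where it is defined. For $\nu\in\mathcal M_0$ we have $D_1^\nu(x)>0$ whenever $|x|<1$. It follows that the bounded functionals

$$F^*(\nu)=\int F(\nu_{x,1})\,w(x)\,d\nu(x),\qquad \Psi(\nu)=\int\min\{1,|1-1/D^\nu_1(x)|\}\,w(x)\,d\nu(x)$$

are continuous at every point of $\mathcal M_0$, for any bounded continuous $F$. Indeed, when $\nu_j\to\nu$ the integrands converge uniformly on compact subsets of the open unit ball, and they are uniformly small near its boundary.

The first lemma is a form of the scale invariance and Palm property found by Mörters and Preiss (1998) and Hochman (2010). We give a proof because our measures vary with $n$.

*Lemma 1.* Let $b_n/a_n\to\infty$. Let $Q_n$ be the law of $(\mu_n)_{t,b}$, where $t$ has law $\mu_n$ and $\log b$ is independent and uniform on $[\log a_n,\log b_n]$. Then $(Q_n)$ is tight, and every weak limit $Q$ has the following properties.

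(i) $Q(\mathcal M_0)=1$, and $E\{1/D^\nu_r(0)\}\le Cr^{-d}$ for $r\le1$ under both $Q_n$ and $Q$.

(ii) $Q$ is preserved by every $Z_r$, and $Q$-almost every $\nu$ is recurrent.

(iii) Let $\mathcal G\subset\mathcal M_0$ be an invariant Borel set with $Q(\mathcal G)=1$. Then $Q$-almost every $\nu$ satisfies $\nu_{x,1}\in\mathcal G$ for $\nu$-almost all $x$.

*Proof.* By inequality (2.2), $E_{Q_n}\nu(B(0,R))\le CR^d$ for $R\ge1$, which gives tightness. The same inequality, with bandwidth $rb$ and $R=1/r$, gives the moment bound for $Q_n$. The bound passes to $Q$ by lower semicontinuity. Hence $D^\nu_r(0)>0$ for all $r$, $Q$-almost surely, which proves (i).

Applying $Z_r$ to $Q_n$ replaces $[a_n,b_n]$ by $[ra_n,rb_n]$. This changes the law by at most $|\log r|/\log(b_n/a_n)$ in total variation. Since $Z_r$ is continuous at points of $\mathcal M_0$, it preserves $Q$. Poincaré's recurrence theorem for $Z_{1/2}$ completes (ii).

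For bounded continuous $F\ge0$, Fubini's theorem gives

$$\int F^*(\mu_{t,b})\,d\mu(t)=\int c_b(s)F(\mu_{s,b})\,d\mu(s)\le C_0\int F(\mu_{s,b})\,d\mu(s).$$

Passing to the limit, $E_QF^*\le C_0E_QF$. This is an inequality between two finite measures, so it extends to the indicator of the complement of $\mathcal G$. Thus, almost surely, $\nu_{x,1}\in\mathcal G$ for $\nu$-almost all $x$ with $|x|<1$. Apply this to $Z_l\nu$ for $l=1,2,\dots$, and use the invariance of $\mathcal G$ to obtain (iii). ∎

Let $\mathcal A$ be the set of $\nu\in\mathcal M_0$ such that $D^\nu_r(y)=D^\nu_r(0)$ for all $r>0$ and all $y\in\operatorname{supp}\nu$ with $|y|<r$. It is invariant. By continuity, $\nu\in\mathcal A$ exactly when $\Psi(Z_r\nu)=0$ for all rational $r$, so $\mathcal A$ is a Borel set.

*Lemma 2.* Let $\nu\in\mathcal M_0$, and suppose that $\nu_{x,1}$ is recurrent for $\nu$-almost all $x$. Then $\nu$ is flat if either

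(i) $\nu$ has a density with respect to Lebesgue measure on a linear subspace, or

(ii) $\nu_{x,1}\in\mathcal A$ for $\nu$-almost all $x$.

*Proof.* In case (i), choose a Lebesgue point $x$ at which the density is positive and $\nu_{x,1}$ is recurrent. As $r\to0$, $\nu_{x,r}$ tends to the flat measure on the subspace. By recurrence this limit is $\nu_{x,1}$, so $\nu$ is flat.

In case (ii), identify the span of $\operatorname{supp}\nu$ with $\mathbb R^m$ and work in that space. We may suppose that $m\ge1$. Call $x$ good if $\nu_{x,1}$ is recurrent and belongs to $\mathcal A$. Good points are dense in the support. No good point is an atom, for otherwise $\nu_{x,r}$ would tend to a point mass, and recurrence would force $m=0$.

Let $x$ be good, with $\nu_{x,r_j}\to\nu_{x,1}$ and $r_j\to0$. For each $z\in\operatorname{supp}\nu$ there are $y_j\in\operatorname{supp}\nu$ with $(y_j-x)/r_j\to z-x$. The vectors $z-x$ span $\mathbb R^m$. Consequently, for any linear map $\Lambda$,

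$$\Lambda(y-x)=o(|y-x|)\ \text{ as }y\to x\text{ in }\operatorname{supp}\nu\quad\Longrightarrow\quad\Lambda=0.\tag{A.2}$$

Let $\chi$ be a smooth probability density with compact support in $(1,2)$, and put

$$\bar\omega(\rho)=\int\omega(\rho/v)\chi(v)\,dv.$$

This function is non-increasing, vanishes for $\rho\ge2$ and is smooth for $\rho>0$. By the assumption on $w$ near the origin, $\bar\omega(|u|)$ is a $C^2$ function of $u$. Hence

$$G_r(y)=\int\bar\omega(|y-z|/r)\,d\nu(z)=\int D^\nu_{rv}(y)\chi(v)\,dv$$

is a $C^2$ function of $y$.

If $x$ is good, then $G_r(y)=G_r(x)$ for all $y\in\operatorname{supp}\nu$ with $|y-x|<r$. By implication (A.2), $\nabla G_r(x)=0$. Since good points are dense, $\nabla G_r$ vanishes on the whole support. A second application of (A.2), now to $\nabla G_r$, shows that the Hessian of $G_r$ vanishes at every good point.

Put $U(\rho)=-\bar\omega'(\rho)/\rho\ge0$. Both $U$ and $\rho U'$ are bounded and vanish for $\rho\ge2$. The Laplacian of $\bar\omega(|u|)$ in $\mathbb R^m$ is $-(\rho U'+mU)$, evaluated at $\rho=|u|$. Fix a good $x$ and let

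$$h(r)=\int U(|z-x|/r)\,d\nu(z).$$

The trace of the Hessian of $G_r$ at $x$ is $r^{-2}\{rh'(r)-mh(r)\}$. It vanishes for all $r$, so $h(r)=\kappa r^m$ for some $\kappa=\kappa(x)$. Next,

$$r\,\frac{\partial G_r(x)}{\partial r}=\int\frac{|z-x|^2}{r^2}\,U\Big(\frac{|z-x|}{r}\Big)\,d\nu(z)\le4\kappa r^m.$$

Because $x$ is not an atom, $G_r(x)\to0$ as $r\to0$. Integration gives

$$\omega(\tfrac12)\,\nu(B(x,r/2))\le G_r(x)\le4\kappa r^m/m.$$

A Radon measure $\nu$ on $\mathbb R^m$ is absolutely continuous if $\liminf_{r\to0}r^{-m}\nu(B(x,r))<\infty$ for $\nu$-almost all $x$ (Mattila (1995), theorem 2.12). Case (i) therefore applies. ∎

*Proof of Theorem 3.* In the notation of the proof of Theorem 1,

$$\int\Psi(\mu_{t,b})\,d\mu(t)=\int\min\{1,|1-D(t)/D(s)|\}\,dP.$$

The integrand lies between $u$ and $|1-D(t)/D(s)|$, so

$$\tfrac12S(b)\le\int\Psi(\mu_{t,b})\,d\mu(t)\le S(b).\tag{A.3}$$

The functional $\Psi$ is at most one, and it vanishes and is continuous at each point of the compact set $\mathcal F$. Given $\epsilon>0$, there is thus a $\delta>0$ with $\Psi\le\epsilon+\operatorname{dist}(\cdot,\mathcal F)/\delta$. By Theorem 1, $\Delta\le2C_0(\epsilon+\Phi/\delta)$. This proves part (i) and one direction of part (ii).

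Conversely, suppose that $\langle\Delta\rangle_{a_n,b_n}\to0$. By Theorem 1 and the bound $S\le2$, also $\langle S\rangle_{a_n,b_n}\to0$. Let $Q$ be any limit in Lemma 1. Inequality (A.3) gives $E_Q\Psi=0$, and Lemma 1(ii) then gives $Q(\mathcal A)=1$.

Apply Lemma 1(iii) to the recurrent members of $\mathcal A$. Lemma 2(ii) shows that $Q(\mathcal F)=1$. As this holds for every limit of the tight sequence $(Q_n)$,

$$\langle\Phi\rangle_{a_n,b_n}=E_{Q_n}\operatorname{dist}(\nu,\mathcal F)\to0.\qquad∎$$

*Proof of Theorem 4.* For every $\tau>0$,

$$\tau^2\{\Delta(b)-C_0^2\,\mu(|g|<\tau)\}\le\operatorname{tr}\Omega(b)\le\Delta(b)\sup|g|^2,\tag{A.4}$$

and $\mu(|g|<\tau)\to0$ as $\tau\to0$. By Theorem 2, efficiency along an admissible sequence is therefore equivalent to $\Delta(b_n)\to0$. Any sequence tending to zero becomes admissible if its terms are repeated often enough. Hence efficiency at most bandwidths means that $\Delta(b)\to0$ within some large set.

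By the Koopman–von Neumann lemma, a bounded measurable $h\ge0$ tends to zero within some large set if and only if $\langle h\rangle_{a,1}\to0$. Theorem 3(ii) now gives the main assertion.

For part (i), write $\mu=\sum_l\mu^{(l)}$. Almost every $t$, with respect to $\mu^{(l)}$, is a Lebesgue point with positive value both of $d\mu^{(l)}/d\mu$ and of the density of $\mu^{(l)}$ on its manifold. This follows from the Besicovitch differentiation theorem. At such a point $\mu_{t,b}$ converges to the flat measure on the tangent space. Thus $\Phi(b)\to0$, and Theorem 3(i) applies.

For part (ii), put $H(b)=-\int\log D_b\,d\mu$, so that $H(b)/\log(1/b)\to d$. Use Lemma 1 with $\mu_n=\mu$, $b_n=1$ and any $a_n\to0$. For fixed $r<1$,

$$E_{Q_n}\{-\log D_r^\nu(0)\}=\frac1{\log(1/a_n)}\Big\{\int_{ra_n}^{a_n}H(b)\frac{db}{b}-\int_r^1H(b)\frac{db}{b}\Big\}\to d\log(1/r).$$

The variable $-\log D^\nu_r(0)$ is non-negative, and it is uniformly integrable by Lemma 1(i). Hence $Y_r=\log\{r^d/D^\nu_r(0)\}$ satisfies $E_QY_r=0$ and $E_Qe^{Y_r}\le C$. It follows that $E_Q|Y_r|\le2C$.

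Fatou's lemma gives $\liminf_{r\to0}r^{-d}D^\nu_r(0)<\infty$ almost surely. This property is invariant, so by Lemma 1(iii) it holds at $\nu$-almost every point, as does recurrence. Thus $\nu$ is absolutely continuous on $\mathbb R^d$, and it is flat by Lemma 2(i). Therefore $\langle\Phi\rangle_{a,1}\to0$.

For part (iii), there are a set $E$ of positive measure and constants $M$ and $r_0$ such that $M^{-1}\le r^{-\alpha}D_r(t)\le M$ for $t\in E$ and $r\le r_0$. For $t\in E$ and $b\le r_0$, the measure $\mu_{t,b}$ lies in the closed set

$$\{\nu\in\mathcal M:\ M^{-2}\le r^{-\alpha}D^\nu_r(0)\le M^2\text{ for all }r\le1\}.$$

A flat measure of dimension $m$ has $D^\nu_r(0)=r^m$, so this set is disjoint from the compact set $\mathcal F$. Thus $\Phi$ is bounded away from zero on $(0,r_0]$. By the uniform version of Theorem 3(ii), there is an $L$ for which $\langle\Delta\rangle_{b/L,b}$ is bounded away from zero on $b\le r_0$. Inequality (A.4) completes the proof. ∎

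*Proof of Theorem 5.* If $b\le\gamma$, the kernel vanishes between different pieces $\phi_j(T)$. The function $c_b$ is unchanged when a measure is multiplied by a constant. This gives the recursion in (4.1). Also $\Delta$ is continuous on $(0,\infty)$, since $D_b(t)$ is jointly continuous and positive for $t\in T$.

Suppose that $\Delta(b)=0$ for some $b$. By Theorem 1, $S(b)=0$, so $D_b(s)=D_b(t)$ for all $s,t\in T$ with $|s-t|<b$. Work in the affine hull of $T$, which has positive dimension and is mapped onto itself by every $\phi_j$. Choose a direction $v$ in the hull and a point $x\in T$ maximizing $v'x$.

There are sets $T_l=\phi_{j_1}\circ\dots\circ\phi_{j_l}(T)$ that contain $x$ and whose diameters tend to zero. Each is similar to $T$, so its width in every direction of the hull is at least a fixed multiple of its diameter. The $C^1$ function $D_b$ is constant on $T_l$ for large $l$. Hence $\nabla D_b(x)'(y-x)=o(\operatorname{diam}T_l)$ uniformly for $y\in T_l$, and the gradient along the hull vanishes at $x$.

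On the other hand,

$$v'\nabla D_b(x)=\frac1b\int\omega'\Big(\frac{|x-y|}{b}\Big)\frac{v'(x-y)}{|x-y|}\,d\mu(y)<0.$$

The inequality holds because $v'(x-y)\ge0$ on $T$, with strict inequality at some points of $T_l$, and these lie within distance $b$ of $x$ for large $l$. This contradiction shows that $\Delta>0$ everywhere.

Therefore $\Delta$ has a positive minimum on $[\gamma,\max(1,\gamma/\min_jr_j)]$. By the recursion, the same lower bound holds for $\gamma(\max_jr_j)^l\le b\le\gamma$, by induction on $l$. This proves (4.1). The last assertion follows from inequality (A.4) and Theorem 2. ∎

## REFERENCES

Abadie, A. and Imbens, G. W. (2006) Large sample properties of matching estimators for average treatment effects. *Econometrica*, **74**, 235–267.

Aldaz, J. M. (2019) Boundedness of averaging operators on geometrically doubling metric spaces. *Ann. Acad. Sci. Fenn. Math.*, **44**, 497–503.

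Chousionis, V., Garnett, J., Le, T. and Tolsa, X. (2016) Square functions and uniform rectifiability. *Trans. Amer. Math. Soc.*, **368**, 6063–6102.

Devroye, L. and Wagner, T. J. (1980) Distribution-free consistency results in nonparametric discrimination and regression function estimation. *Ann. Statist.*, **8**, 231–239.

Green, P., Jennison, C. and Seheult, A. (1985) Analysis of field experiments by least squares smoothing. *J. R. Statist. Soc.* B, **47**, 299–315.

Hochman, M. (2010) Dynamics on fractals and fractal distributions. arXiv:1008.3731.

Hu, Z., Wang, N. and Carroll, R. J. (2004) Profile-kernel versus backfitting in the partially linear models for longitudinal/clustered data. *Biometrika*, **91**, 251–262.

Kirchheim, B. and Preiss, D. (2002) Uniformly distributed measures in Euclidean spaces. *Math. Scand.*, **90**, 152–160.

Lovejoy, S., Schertzer, D. and Ladoy, P. (1986) Fractal characterization of inhomogeneous geophysical measuring networks. *Nature*, **319**, 43–44.

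Marstrand, J. M. (1964) The $(\phi,s)$ regular subsets of $n$-space. *Trans. Amer. Math. Soc.*, **113**, 369–392.

Mattila, P. (1995) *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge: Cambridge University Press.

Mörters, P. and Preiss, D. (1998) Tangent measure distributions of fractal measures. *Math. Ann.*, **312**, 53–93.

Opsomer, J. D. and Ruppert, D. (1999) A root-$n$ consistent backfitting estimator for semiparametric additive modeling. *J. Comput. Graph. Statist.*, **8**, 715–732.

Preiss, D. (1987) Geometry of measures in $\mathbb R^n$: distribution, rectifiability, and densities. *Ann. Math.*, **125**, 537–643.

Rice, J. (1986) Convergence rates for partially splined models. *Statist. Probabil. Lett.*, **4**, 203–208.

Robinson, P. M. (1988) Root-$N$-consistent semiparametric regression. *Econometrica*, **56**, 931–954.

Schafgans, M. and Zinde-Walsh, V. (2026) Multivariate kernel regression in vector and product metric spaces. arXiv:2601.03750.

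Speckman, P. (1988) Kernel smoothing in partial linear models. *J. R. Statist. Soc.* B, **50**, 413–436.

Spiegelman, C. and Sacks, J. (1980) Consistent window estimation in nonparametric regression. *Ann. Statist.*, **8**, 240–246.

Van Keilegom, I. and Carroll, R. J. (2007) Backfitting versus profiling in general criterion functions. *Statist. Sin.*, **17**, 797–816.
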